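# Optimality of Sparse Grids for Stochastic Kriging with Sparse Inverse Kernel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor Markov kernels have explicit, sparse inverse kernel matrices on sparse grids, and Ding and Zhang (2024) built a method for high-dimensional stochastic kriging on this fact. Sparse grids, however, leave larger holes than the best space-filling designs. We ask whether a better-spread design could offer the same algebra, and we answer in every dimension $d$. We characterize the designs on which the inverse is a signed sum of inverses on lattices, and show that the classical sparse grid is a smallest such design with its stratification. For an arbitrary design with no empty box of volume above $\varepsilon$, we prove that $\Omega(\varepsilon^{-1}(\log \varepsilon^{-1})^{d-1})$ entries of the inverse are nonzero for a generic tensor Markov kernel. Sparse grids attain this order. Finally, auxiliary points can reduce the inverse for any $n$-point design to $O(n(\log n)^{d-1})$ nonzero entries. This order is optimal for Hammersley, random and Latin hypercube designs.

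*Key words:* stochastic kriging; tensor Markov kernel; sparse grid; experimental design; combination formula; dispersion

## 1. Introduction

Stochastic kriging (Ankenman et al. 2010) predicts the response surface of a simulation model by treating it as a Gaussian process. Its cost is governed by the kernel matrix $K$ of the $n$ design points, which is dense. Ding and Zhang (2024) showed that for a tensor Markov (TM) kernel on a truncated sparse grid (TSG), $K^{-1}$ is sparse and can be written down directly. Their algorithm starts from a formula of Plumlee (2014), which expresses $K^{-1}$ on a sparse grid as a signed sum of the inverses on lattices inside it. We call an identity of this kind a *combination formula*.

The restriction on the design has a price. An $n$-point sparse grid leaves boxes of volume about $n^{-1}(\log n)^{d-1}$ unsampled, whereas a Hammersley design achieves order $n^{-1}$. Data may also come from a Latin hypercube design, for which Ding and Zhang revert to dense inversion. This raises the question that we study.

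*Is the sparse grid forced? That is, which designs admit a combination formula for TM kernels, and can any design with a sparse inverse fill the space better than a sparse grid?*

### 1.1. Main Contributions

First, we characterize the designs that admit a combination formula (Theorem 1). The criterion, called corner-completeness, depends only on the ordering of the coordinates. It covers TSGs and many designs that are not sparse grids of any kind. On all of them we obtain closed forms for $K^{-1}$ and $\det K$.

Second, we prove that this larger class contains nothing more economical. Every corner-complete design with the stratification of a classical sparse grid has at least as many points as that grid (Theorem 2). The bound is exact at every level and in every dimension.

Third, we bound the number of nonzero entries of $K^{-1}$ from below with no structural assumption on the design (Theorem 3). Designs with $O(n)$ generically nonzero entries must leave an empty box of volume $\Omega(n^{-1}(\log n)^{d-1})$. The logarithmic factor in the size of a sparse grid is therefore the cost of sparsity itself.

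Last, we determine how far auxiliary points, which need no simulation, can sparsify the inverse. The optimal number of nonzero entries has order $n(\log n)^{d-1}$, both in the worst case and for the usual space-filling designs (Theorem 4).

### 1.2. Related Work

Combination formulas go back to Smolyak (1963); see Bungartz and Griebel (2004). For kriging with product kernels, they hold on sparse grids (Plumlee 2014) and composite grids (Plumlee et al. 2021). Sparse inverses for Markov kernels were obtained on lattices by Ding and Zhang (2018) and on TSGs by Ding and Zhang (2024). These results give sufficient conditions. We know of no earlier converse, and of no superlinear lower bound on the number of nonzero entries that covers all space-filling designs.

For scattered data, Langrené et al. (2025) multiply by $K$ exactly in time $O(n(\log n)^{d-1})$. Ding et al. (2024) construct combinations of kernel translates that vanish on part of the domain. Neither determines the zero pattern of $K^{-1}$.

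Several of our tools come from combinatorics. With two levels per coordinate, corner-complete designs are the lopsided sets of Lawrence (1983). In that case our counting identity is known (Bandelt et al. 2006), and our determinant is a special case of the formula of Hochstättler et al. (2022). Chepoi and Maat (2026) extend lopsided sets to products of unordered sets, whereas our notion uses the order of each factor. Studying the inverse of $(e^{-\theta\|x-y\|_1})$ as $\theta\to\infty$ is a device from the theory of magnitude (Leinster 2013).

Our upper bound for arbitrary designs adapts the divide-and-conquer scheme of Bentley (1980), which Gudmundsson et al. (2007) used for Manhattan networks. In the lower bound, charging a pair of points to a common dyadic ancestor follows Wilber (1989); see also Demaine et al. (2009). Those lower bounds concern planar problems. For the related problem of range searching in the semigroup model, Chazelle (1997) obtained order $n(\log n/\log\log n)^{d-1}$. We obtain the full factor $(\log n)^{d-1}$ for kriging through a limiting argument on covariance matrices.

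Section 2 fixes the setting, and Section 3 introduces corner-complete designs. Section 4 establishes the optimality of sparse grids. Section 5 treats auxiliary points, and Section 6 concludes. Proofs are in the e-companion that follows the references.

## 2. Stochastic Kriging with Tensor Markov Kernels

A *design* is a finite nonempty set $X\subset(0,1)^d$. A *lattice* is a Cartesian product of one-dimensional designs. A *box* is a product of intervals, which may be open, closed, half-open or single points. Constants in asymptotic notation may depend on $d$.

### 2.1. Tensor Markov Kernels

A TM kernel has the form $\prod_j p_j(x_j\wedge y_j)\,q_j(x_j\vee y_j)$, where $p_j,q_j$ are positive and continuous and $p_j/q_j$ is strictly increasing. With $t_j=\frac12\log(p_j/q_j)$, its correlation function is
$$
k(x,y)=\prod_{j=1}^d k_j(x_j,y_j),\qquad k_j(a,b)=e^{-|t_j(a)-t_j(b)|}. \tag{1}
$$
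Passing to correlations is a diagonal rescaling, which affects neither zero patterns nor combination formulas. We therefore work with (1). The choice $t_j(a)=\theta a$ gives the Laplace kernel $e^{-\theta\|x-y\|_1}$.

Let $K_X$ be the kernel matrix on $X$. Let $Q_X$ be $K_X^{-1}$, padded with zeros at points outside $X$, and set $Q_\emptyset=0$. On a lattice $L=\prod_jL_j$ we have $Q_L=\bigotimes_jQ_{L_j}$.

In one dimension, let $G_j=\{g_1<\dots<g_m\}$ and $r_{j,i}=k_j(g_i,g_{i+1})$. The Markov property gives the tridiagonal form
$$
u^\top Q_{G_j}u=u_1^2+\sum_{i=1}^{m-1}\frac{(u_{i+1}-r_{j,i}u_i)^2}{1-r_{j,i}^2}. \tag{2}
$$
If $G_j$ is the set of $j$th coordinates of $X$, then $K_X$ depends on the kernel only through the numbers $r_{j,i}$. These can be prescribed freely in $(0,1)$, with smooth functions $t_j$.

### 2.2. Measuring Sparsity

The sparsity established by Ding and Zhang does not depend on which TM kernel is used. Accordingly, define
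$$
s(X)=\#\{(x,y)\in X^2:\ (Q_X)_{xy}\neq0\text{ for some TM kernel}\}.
$$
This count is attained by almost every kernel, and by one explicit kernel on all rational designs at once.

**Proposition 1.** *For almost every choice of the $r_{j,i}$, the matrix $Q_X$ has exactly $s(X)$ nonzero entries. The same holds for every design with rational coordinates under the kernel*
$$
k_*(x,y)=\exp\Big(-\sum_{j=1}^d\big|\pi_j^{x_j}-\pi_j^{y_j}\big|\Big),
$$
*where $\pi_j$ is the $j$th prime.*

Auxiliary points can make the inverse sparser. Suppose that sample means $\bar y$ with independent Gaussian errors are available on $X$, and let $X^+\supseteq X$. Let $W$ be diagonal, with the reciprocal error variances on $X$ and zeros elsewhere. The stochastic kriging predictor on $X^+$ is then exactly
$$
(Q_{X^+}+W)^{-1}W\bar y .
$$
No simulation is needed on $X^+\setminus X$. The size of the sparsest such representation is
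$$
S(X)=\min_{X^+\supseteq X}s(X^+).
$$

### 2.3. Sparse Grids and Dispersion

The classical sparse grid $X^{\mathsf{SG}}_\tau$ is the union of the lattices $\prod_j\{i2^{-l_j}:1\le i<2^{l_j}\}$ over all positive integer vectors $l$ with $|l|=\sum_jl_j\le\tau+d-1$.

A *dyadic box* is a product of intervals $[i2^{-\ell},(i+1)2^{-\ell})\subseteq[0,1)$, where $\ell\ge 0$ may vary with the coordinate. The points of $X^{\mathsf{SG}}_\tau$ are the centers of the dyadic boxes of volume at least $2^{-(\tau-1)}$. Their number is
$$
N_\tau=\sum_{\ell=0}^{\tau-1}2^\ell\binom{\ell+d-1}{d-1}\sim\frac{2^\tau\tau^{d-1}}{(d-1)!}. \tag{3}
$$
A TSG is a design that lies between $X^{\mathsf{SG}}_\tau$ and $X^{\mathsf{SG}}_{\tau+1}$ for some $\tau$.

The *dispersion* $\operatorname{disp}(X)$ is the supremum of the volumes of the boxes in $(0,1)^d$ that miss $X$. Hammersley designs have dispersion $O(n^{-1})$ (Rote and Tichy 1996). For sparse grids,
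$$
\operatorname{disp}(X^{\mathsf{SG}}_\tau)=2^{-\tau}; \tag{4}
$$
see Krieg (2018) or Section EC.1.

## 3. Corner-Complete Experimental Designs

### 3.1. A Characterization

Let $[F]$ be the smallest closed box containing a set $F$, and write $[x,y]$ for $[\{x,y\}]$. For a closed box $R=\prod_j[a_j,b_j]$, let $V(R)=\prod_j\{a_j,b_j\}$ be its set of corners. Define
$$
c_X(R)=\sum_{\emptyset\ne F\subseteq X:\ [F]=R}(-1)^{|F|-1}.
$$
Let $h_X(B)$ be 1 if the box $B$ meets $X$, and 0 otherwise. By inclusion–exclusion,
$$
h_X(B)=\sum_{R\subseteq B}c_X(R). \tag{5}
$$
This identity determines $c_X$ among finitely supported functions on closed boxes, as one sees by taking a minimal box on which two solutions differ.

**Definition 1 (Corner-Complete Design).** A design $X$ is *corner-complete* if $V(R)\subseteq X$ whenever $c_X(R)\ne0$.

Let $e_a$ denote the unit vector at $a$. In coordinate $j$, put $M_{[a,a]}=e_ae_a^\top$. For $a<b$ and $r=k_j(a,b)$, put
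$$
M_{[a,b]}=\frac{r}{1-r^2}\big(e_ae_b^\top+e_be_a^\top-re_ae_a^\top-re_be_b^\top\big).
$$
For a closed box, put $M_R=\bigotimes_jM_{[a_j,b_j]}$. An *edge* of $X$ is a pair of points of $X$ that are consecutive on an axis-parallel line.

**Theorem 1.** *For a design $X$, the following are equivalent. The sums run over lattices $L\subseteq X$.*

1. *$X$ is corner-complete.*
2. *There are constants $a_L$ such that $h_X=\sum_La_Lh_L$.*
3. *There are constants $a_L$ such that $Q_X=\sum_La_LQ_L$ for every TM kernel.*
4. *For the Laplace kernel and all sufficiently large $\theta$, $(Q_X)_{xy}=0$ whenever $V([x,y])\not\subseteq X$.*

*Any constants valid in (2) of this list are valid in (3). If $X$ has rational coordinates, it suffices to check the last condition at $\theta=1$. When the conditions hold, every kernel of the form (1) satisfies*
$$
Q_X=\sum_Rc_X(R)M_R,\qquad \det K_X=\prod_{\text{edges }\{x,y\}}\big(1-k(x,y)^2\big). \tag{6}
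$$

Thus a combination formula can be verified by checking which boxes are hit, without reference to the kernel.

**Example 1 (Staircase).** Let $X=\frac14\{(1,1),(2,1),(2,2),(3,2),(3,3)\}$. A box meets $X$ in a run of consecutive points. Hence $h_X$ is the sum of $h$ over the four edges minus the sum over the three inner points, and the same formula gives $Q_X$. No row or column of this design contains the projections of all the others.

**Example 2 (Obstructions).** Suppose that two points differ in at least two coordinates and their box contains no third point. That box has coefficient $-1$, so the design is not corner-complete. This excludes every Latin hypercube design with $n,d\ge2$.

There are subtler obstructions. Delete two opposite vertices of a cube in three dimensions. The six remaining vertices contain no such pair, yet the whole cube has coefficient $1$.

### 3.2. Tree Designs

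For $d\ge 2$, let $X_u=\{x':(u,x')\in X\}$ be the slice of $X$ at first coordinate $u$.

**Definition 2 (Tree Design).** Every one-dimensional design is a *tree design*. For $d\ge2$, a design is a tree design if its nonempty slices are tree designs, and its first coordinates can be arranged in a binary search tree so that the slice at each node contains the slices at its children.

**Proposition 2.** *Every tree design $X$ is corner-complete and satisfies $s(X)\le3\cdot9^{d-1}|X|$. Every TSG is a tree design.*

In particular, TSGs have a combination formula of their own. The mechanism is the three-point stencil of the hierarchical basis (Bungartz and Griebel 2004), applied with arbitrary trees.

## 4. Optimality of Sparse Grids

We first count points among the designs that have a combination formula. We then count nonzero entries among all designs.

### 4.1. Number of Design Points

For each coordinate $j$, let $\mathcal P_{j,1},\mathcal P_{j,2},\dots$ be successively finer partitions of $(0,1)$ into intervals, where $\mathcal P_{j,l}$ has $2^l-1$ parts. Call $X$ *$\tau$-stratified* if, for some such partitions, it meets every cell of $\mathcal P_{1,l_1}\times\dots\times\mathcal P_{d,l_d}$ whenever $|l|\le\tau+d-1$.

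**Theorem 2.** *Every corner-complete, $\tau$-stratified design has at least $N_\tau$ points. The classical sparse grid $X^{\mathsf{SG}}_\tau$ attains this bound.*

Stratification alone needs only $O(2^\tau)$ points. The partitions used in the proof have cells of volume at least $2^{-(\tau+d-1)}$, and a Hammersley design of that size meets them all. The further factor $\tau^{d-1}$ in (3) is forced by the combination formula.

Among tree designs, the dyadic choice of nodes is also exactly optimal for dispersion.

**Proposition 3.** *Every tree design with dispersion at most $2^{-\tau}$ has at least $N_\tau$ points.*

### 4.2. Number of Nonzero Entries

A design may have a sparse inverse without having a combination formula, so Theorem 2 leaves room for other constructions. The next result covers them.

Halving every side of a dyadic box produces its $2^d$ *children*. Let $\omega(X)$ be the number of dyadic boxes all of whose children meet $X$.

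**Theorem 3.** *Every design satisfies*
$$
s(X)\ge S(X)\ge2^d\,\omega(X).
$$
*In particular, if $\operatorname{disp}(X)\le2^{-\tau}$ and $\tau>d$, then $S(X)\ge2^dN_{\tau-d}$.*

By (3), $2^dN_{\tau-d}\sim N_\tau$. A design that fills the space as well as a sparse grid therefore has, asymptotically, at least as many nonzero entries as the grid has points.

**Corollary 1.** *As $\varepsilon\to0$,*
$$
\min\{s(X):\operatorname{disp}(X)\le\varepsilon\}\asymp\varepsilon^{-1}(\log\varepsilon^{-1})^{d-1}.
$$
*Any $n$-point designs $X_n$ with $s(X_n)=O(n)$ have dispersion $\Omega(n^{-1}(\log n)^{d-1})$. TSGs attain this order for all $n$.*

**Remark 1.** By Proposition 1, these bounds apply to the actual number of nonzero entries under $k_*$ on rational designs. We do not claim them for every individual kernel, because accidental cancellations occur. For instance, take the four points $(\frac12,\frac12)+\frac1{10}\{\pm(1,2),\pm(-2,1)\}$ and the Laplace kernel. The entries between opposite points vanish when $q=e^{-\theta/10}$ solves $q^4+q^2=1$.

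## 5. Completion of Arbitrary Designs

We now suppose that the design is given and that only auxiliary points may be added.

**Theorem 4.**

1. *Every $n$-point design $X$ lies in a tree design with at most $n(1+\log_2n)^{d-1}$ points. Consequently,*
$$
S(X)\le3\cdot9^{d-1}n(1+\log_2n)^{d-1}.
$$
2. *If $X_n$ has $n$ points and dispersion $O(n^{-1})$, then $S(X_n)\asymp n(\log n)^{d-1}$.*
3. *If $X_n$ is an independent uniform sample or a Latin hypercube sample of size $n$, then $\mathbb E\,S(X_n)\asymp n(\log n)^{d-1}$.*

The lower bounds allow any number of auxiliary points in any positions. The upper bound uses only coordinate values already present in $X$, and its inverse is given by a combination formula.

## 6. Concluding Remarks

Corner-completeness characterizes the designs with a combination formula for TM kernels. Within this class, classical sparse grids are exactly the smallest designs with their stratification. Among all designs, they give the optimal order of sparsity for their dispersion.

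Our bounds concern the size of the linear system. They say nothing about fill-in when $Q_{X^+}+W$ is factorized, or about approximate inverses. The upper and lower constants in Corollary 1 differ by a factor exponential in $d$.

Two questions remain open. We proved $s(X)=O(|X|)$ for tree designs, and we do not know whether it holds for all corner-complete designs in every dimension. We also do not know whether Proposition 3 extends to that whole class.

---

# Supplemental Material

Throughout, $G=\prod_jG_j$ is the smallest lattice containing the design under discussion, and padded matrices are indexed by $G$.

## EC.1. Preliminary Facts

**Proof of Proposition 1.** The entries of $K_X$ are monomials in the $r_{j,i}$, so its cofactors are integer polynomials in them. A pair is counted by $s(X)$ exactly when its cofactor is not the zero polynomial. Such a cofactor is nonzero almost everywhere, and also whenever the $r_{j,i}$ are algebraically independent.

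Let $D$ be a common denominator of the coordinates of a rational design. By Besicovitch (1940), the numbers $\prod_j\pi_j^{a_j/D}$ with integers $0\le a_j<D$ are linearly independent over $\mathbb Q$. Hence so are the algebraic numbers
$$
-\log r_{j,i}=\pi_j^{g_{i+1}}-\pi_j^{g_i}
$$
associated with $k_*$. The Lindemann–Weierstrass theorem states that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. This proves the second claim. ∎

**Proof of (4).** The box $(0,2^{-\tau})\times(0,1)^{d-1}$ is empty. Conversely, take an empty open box with side lengths $w_j$, and choose $l_j\ge1$ with $2^{-l_j}<w_j\le2^{1-l_j}$. Its $j$th side contains a multiple of $2^{-l_j}$. Emptiness forces $|l|\ge\tau+d$, so the volume is at most $2^{d-|l|}\le2^{-\tau}$. ∎

## EC.2. Characterization of Combination Formulas

**Lemma EC.1.** *Let $w\in X$, and let $f$ map closed boxes to a vector space. Then*
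$$
\sum_Rc_X(R)\,f([R\cup\{w\}])=f(\{w\}).
$$
*In particular, for every point $y$,*
$$
\sum_{z\in[w,y]}c_X([y,z])=\mathbb 1\{w=y\}. \tag{EC.1}
$$

*Proof.* The left side of the first identity equals
$$
\sum_{\emptyset\neq F\subseteq X}(-1)^{|F|-1}f([F\cup\{w\}]).
$$
For nonempty $F$ not containing $w$, the terms of $F$ and $F\cup\{w\}$ cancel. Only $F=\{w\}$ remains.

For (EC.1), let $f$ be 1 at the box $[w,y]$ and 0 elsewhere. Checking each coordinate shows that $[R\cup\{w\}]=[w,y]$ exactly when $R=[y,z]$ for some $z\in[w,y]$. This $z$ is unique. ∎

Define $T_X=\sum_Rc_X(R)M_R$, and let $\kappa_x=(k(g,x))_{g\in G}$.

**Lemma EC.2.** *For every design $X$ and every $x\in X$, we have $T_X\kappa_x=e_x$. If $X$ is corner-complete, then $T_X=Q_X$.*

*Proof.* First work in one coordinate. If $a\le b\le x$, then $k_j(a,x)=k_j(a,b)k_j(b,x)$. Substituting into the definition of $M_{[a,b]}$ gives
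$$
M_{[a,b]}\kappa_x=k_j(a,x)e_a=M_{[a,x]}\kappa_x .
$$
The case $x\le a\le b$ is symmetric, and an interval containing $x$ is unchanged when $x$ is adjoined. Thus $M_I\kappa_x=M_{[I\cup\{x\}]}\kappa_x$ for every closed interval $I$ with endpoints in $G_j$.

Taking tensor products gives $M_R\kappa_x=M_{[R\cup\{x\}]}\kappa_x$. Lemma EC.1 now yields $T_X\kappa_x=M_{\{x\}}\kappa_x=e_x$.

The matrix $M_R$ is supported on $V(R)\times V(R)$. If $X$ is corner-complete, $T_X$ is therefore supported on $X\times X$, and the identities just proved say that it inverts $K_X$. ∎

**Proof of Theorem 1.**

*Condition 1 implies condition 2.* As a function of an interval $I$, the indicator $\mathbb 1\{[a,b]\subseteq I\}$ equals $h_{\{a\}}+h_{\{b\}}-h_{\{a,b\}}$. Multiplying over coordinates expresses $\mathbb 1\{R\subseteq B\}$ as a combination of the $h_L(B)$ with lattices $L\subseteq V(R)$. Substitute this into (5).

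*Condition 2 implies conditions 1 and 3.* Uniqueness in (5) gives $c_X=\sum_La_Lc_L$. Every lattice $L$ is corner-complete, since $F\subseteq L$ implies $V([F])\subseteq L$. Hence $X$ is corner-complete. By Lemma EC.2,
$$
Q_X=T_X=\sum_La_LT_L=\sum_La_LQ_L .
$$

*Condition 3 implies condition 4, for every $\theta$.* If $(Q_X)_{xy}\ne0$, then some lattice $L\subseteq X$ contains $x$ and $y$. It therefore contains $V([x,y])$.

*Condition 4 implies condition 1.* Suppose that $X$ is not corner-complete. Let $R$ be minimal under inclusion among the closed boxes with $c_X(R)\ne0$ and $V(R)\not\subseteq X$. This box meets $X$ and is not a single point. We show that it has two opposite corners in $X$ and that the entry between them is nonzero.

Choose $w\in X\cap R$. By Lemma EC.1, the coefficients $c_X(R')$ with $[R'\cup\{w\}]=R$ sum to zero. One of them is $c_X(R)$, so some such $R'\subsetneq R$ has $c_X(R')\ne0$. Adjoining one point moves at most one endpoint in each coordinate. Thus $R'$ and $R$ share a corner $x$, and $x\in X$ by minimality.

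Let $y$ be the corner of $R$ opposite to $x$. In (EC.1) with $w=x$, the sum is zero and the term $z=x$ is $c_X(R)$. Hence $c_X([y,z])\ne0$ for some $z\in R\setminus\{x\}$. Since $[y,z]\subsetneq R$, minimality gives $y\in X$.

Put $g(z)=c_X([y,z])$ for $z\in R$. By minimality, and because $x\in X$, this function vanishes off $X$. Equation (EC.1) gives
$$
\sum_{z\in X\cap[w,y]}g(z)=\mathbb 1\{w=y\},\qquad w\in X\cap R. \tag{EC.2}
$$

For the Laplace kernel, put $g_\theta(z)=e^{\theta\|z-y\|_1}(Q_X)_{zy}$. Column $y$ of $K_XK_X^{-1}=I$ becomes
$$
\sum_{z\in X}e^{-\theta(\|w-z\|_1+\|z-y\|_1-\|w-y\|_1)}g_\theta(z)=\mathbb 1\{w=y\},\qquad w\in X.
$$
As $\theta\to\infty$, the coefficient matrix tends to $(\mathbb 1\{z\in[w,y]\})_{w,z}$. This limit is unitriangular when the points are ordered by distance from $y$. Hence $g_\theta$ converges to the solution of the limiting system. Its equations with $w\in R$ involve only $z\in R$, and they are (EC.2). Therefore
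$$
g_\theta(x)\to g(x)=c_X(R)\ne0,
$$
which contradicts condition 4.

Suppose also that the coordinates are rational with common denominator $D$. The cofactor at $(x,y)$ is then a nonzero integer polynomial in $e^{-\theta/D}$. It cannot vanish at $\theta=1$, because $e^{-1/D}$ is transcendental.

*The formulas in (6).* The first is Lemma EC.2. For the second, replace every $t_j$ by $\theta t_j$, and let a dot denote differentiation in $\theta$. Writing $R=\prod_jI_j$, we have
$$
\frac{d}{d\theta}\log\det K_X=\operatorname{tr}(T_X\dot K_G)
=\sum_Rc_X(R)\sum_j\operatorname{tr}(M_{I_j}\dot K_{G_j})\prod_{i\ne j}\operatorname{tr}(M_{I_i}K_{G_i}).
$$
The pair $\big(\operatorname{tr}(M_IK_{G_j}),\operatorname{tr}(M_I\dot K_{G_j})\big)$ equals $(1,0)$ if $I$ is a point. Otherwise it equals $(0,\,2r\dot r/(1-r^2))$, where $r$ is the correlation between the endpoints. Only boxes with exactly one nondegenerate side therefore contribute.

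For such a box, $c_X(R)=0$ unless both endpoints lie in $X$. If they do, and $m$ further points lie between them, then
$$
c_X(R)=-\sum_{i=0}^m\binom mi(-1)^i=-\mathbb 1\{m=0\}.
$$
So $\log\det K_X$ and $\sum_{\text{edges}}\log(1-r^2)$ have the same derivative. Both tend to zero as $\theta\to\infty$, so they are equal. ∎

## EC.3. Tree Designs

**Proof of Proposition 2.** We use induction on $d$. A one-dimensional design is a lattice, and (2) gives $s(X)\le3|X|$.

Let $d\ge2$. For a node $u$, let $A(u)$ consist of the closest ancestor value below $u$ and the closest above $u$, where these exist. The nodes strictly between these values form the subtree of $u$.

If an interval $I$ contains any nodes, it contains their lowest common ancestor. This is the unique node $u$ with $u\in I$ and $I\cap A(u)=\emptyset$. Its slice contains the slices of all nodes in $I$. Therefore
$$
h_X(I\times B')=\sum_u\big(h_{A(u)\cup\{u\}}(I)-h_{A(u)}(I)\big)\,h_{X_u}(B').
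$$
By induction, $h_{X_u}$ is a combination of functions $h_L$ with $L\subseteq X_u$. Each lattice $(A(u)\cup\{u\})\times L$ lies in $X$, because slices grow toward the root. Theorem 1 shows that $X$ is corner-complete and that
$$
Q_X=\sum_u\big(Q_{A(u)\cup\{u\}}-Q_{A(u)}\big)\otimes Q_{X_u}.
$$
The first factor is supported on at most nine fixed entries. Hence $s(X)\le9\sum_us(X_u)\le3\cdot9^{d-1}|X|$.

Now fix a binary search tree in each of the first $d-1$ coordinates. Call a design *ancestor-closed* if replacing any one of these coordinates by its parent keeps a point in the design. Its slices are ancestor-closed and grow toward the root, so it is a tree design by induction.

A TSG is ancestor-closed for the tree of dyadic rationals rooted at $1/2$. Indeed, passing to a parent doubles the volume of the dyadic box centered at the point. ∎

**Proof of Proposition 3.** For $v\ge0$, define
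$$
F_1(v)=(v-1)_+,\qquad F_d(v)=\sum_{\ell\ge0}2^\ell F_{d-1}(2^{-\ell}v).
$$
These functions are convex and vanish on $[0,1]$. The grid $X^{\mathsf{SG}}_\tau$ has $2^\ell$ slices equal to the $(d-1)$-dimensional grid of level $\tau-\ell$, for each $0\le\ell<\tau$. Hence $F_d(2^\tau)=N_\tau$.

We claim that a tree design with dispersion at most $\varepsilon$ has at least $F_d(1/\varepsilon)$ points. The claim also holds for the empty set, whose dispersion is 1. For $d=1$, it follows by counting gaps.

For $d\ge2$, extend the tree to an infinite complete binary tree by inserting nodes with empty slices. Let $I_u$ be the open interval between the closest ancestors of $u$, using 0 or 1 for a missing ancestor. If $B'$ misses $X_u$, then $I_u\times B'$ misses $X$. Thus $\operatorname{disp}(X_u)\le\varepsilon/|I_u|$, and induction gives $|X_u|\ge F_{d-1}(|I_u|/\varepsilon)$.

At depth $\ell$, the $2^\ell$ lengths $|I_u|$ sum to 1. By Jensen's inequality, the slices at that depth contain at least $2^\ell F_{d-1}(2^{-\ell}/\varepsilon)$ points. Summing over $\ell$ proves the claim. ∎

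## EC.4. Counting Design Points

In each coordinate, start from $(0,1)$ and perform finitely many *splits*. A split replaces a current interval $I$ by a left part $I^-$ and a right part $I^+$.

Consider tuples $v=(v_1,\dots,v_d)$ in which $v_j$ is either a split in coordinate $j$ or the symbol $*$. The *cells* of $v$ are the boxes whose $j$th side is $I^-$ or $I^+$ if $v_j$ is a split, and $(0,1)$ if $v_j=*$. Say that $X$ *shatters* $v$ if it meets every cell of $v$.

**Lemma EC.3.** *If $X$ is corner-complete, the number of tuples that it shatters equals the number of cells of the final product partition that it meets. In particular, it shatters at most $|X|$ tuples.*

*Proof.* For a function $f$ of an interval, put $\Delta_*f=f((0,1))$. For a split $v_j$, put $\Delta_{v_j}f=f(I^-)+f(I^+)-f(I)$. The sum of these quantities over $v_j$ telescopes to the sum of $f$ over the final partition.

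Let $\Delta_v$ apply $\Delta_{v_j}$ in coordinate $j$. The number of final cells that $X$ meets is then $\sum_v\Delta_vh_X$. It remains to show that $\Delta_vh_X$ is the indicator that $X$ shatters $v$.

If $X$ shatters $v$, every value of $h_X$ occurring in $\Delta_vh_X$ is 1, so $\Delta_vh_X=1$.

Conversely, suppose that $\Delta_vh_X\ne0$. By (5), some $R=\prod_j[a_j,b_j]$ has $c_X(R)\ne0$ and $\Delta_v\mathbb 1\{R\subseteq\cdot\}\ne0$. The latter condition forces $a_j\in I^-$ and $b_j\in I^+$ for every split $v_j$. Thus $V(R)$ meets every cell of $v$. Since $V(R)\subseteq X$, the design shatters $v$. ∎

**Proof of Theorem 2.** Obtain $\mathcal P_{j,l}$ from $\mathcal P_{j,l-1}$ by $2^{l-1}$ splits, for $2\le l\le\tau$, and assign these splits level $l$. Assign level 1 to $*$.

If a tuple has levels $l_1,\dots,l_d$, each of its cells is a union of cells of $\prod_j\mathcal P_{j,l_j}$. A $\tau$-stratified design therefore shatters every tuple with $|l|\le\tau+d-1$. Lemma EC.3 gives
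$$
|X|\ge\sum_{|l|\le\tau+d-1}2^{|l|-d}=N_\tau .
$$

For equality, let $\mathcal P_{j,l}$ consist of $(0,2^{1-l})$ and the intervals $[i2^{-l},(i+1)2^{-l})$ with $2\le i<2^l$. These partitions are nested, and each part contains a multiple of $2^{-l}$. Hence $X^{\mathsf{SG}}_\tau$ is $\tau$-stratified. It is corner-complete by Proposition 2. ∎

**Remark EC.1.** For two-level designs, Lemma EC.3 says that $|X|$ equals the number of shattered coordinate sets. Conversely, the proof of Theorem 1 shows that a design that is not corner-complete meets some face in a nonempty proper subset closed under taking opposite corners. That equality, and the absence of such faces, are both characterizations of lopsided sets (Lawrence 1983, Bandelt et al. 2006). This justifies the identification made in Section 1.2.

## EC.5. Counting Nonzero Entries

The next lemma applies to every design. Its proof compresses each of $2^d$ adjacent cells to a point and compares the design with both a subset and a surrounding lattice.

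**Lemma EC.4.** *For each $j$, split an interval into a left part $I_j^-$ and a right part $I_j^+$. For $\sigma\in\{-,+\}^d$, let $D_\sigma=\prod_jI_j^{\sigma_j}$. Suppose that $X$ meets every $D_\sigma$. Then, for each $\sigma$, there are $x\in X\cap D_\sigma$ and $y\in X\cap D_{-\sigma}$ such that $(Q_X)_{xy}\ne0$ for some TM kernel.*

*Proof.* Let $U_j$ be the $|G_j|\times2$ matrix whose columns are the indicators of $I_j^-$ and $I_j^+$. The columns of $U=\bigotimes_jU_j$ are the indicators of the cells $D_\sigma$. Choose $Z\subseteq X$ consisting of one point from each cell.

For any $E\subseteq G$,
$$
u^\top Q_Eu=\max\{2w^\top u-w^\top K_Gw:\ w\text{ supported on }E\}.
$$
Thus $Q_E$ increases with $E$ in the positive semidefinite order. Indexing $Z$ by $\sigma$, we obtain
$$
K_Z^{-1}=U^\top Q_ZU\ \preceq\ U^\top Q_XU\ \preceq\ U^\top Q_GU=\bigotimes_jU_j^\top Q_{G_j}U_j. \tag{EC.3}
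$$

For $0<\delta<1$, choose the correlations between consecutive elements of $G_j$ as follows:

- $1-\delta$ if both lie in $I_j^-$ or both lie in $I_j^+$;
- $1/2$ for the single pair that passes from $I_j^-$ to $I_j^+$;
- $\delta$ for all other pairs.

Let $C=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$. As $\delta\to0$, we have $K_Z\to C^{\otimes d}$. The left side of (EC.3) therefore tends to $(C^{-1})^{\otimes d}$.

For the right side, apply (2) to $u=U_j(\alpha,\beta)^\top$. The terms behave as follows:

- The first point of $G_j\cap I_j^-$ contributes $\alpha^2$ or $\alpha^2/(1-\delta^2)$, according to whether it is the first point of $G_j$.
- Each gap within a part contributes $\alpha^2\delta/(2-\delta)$ or $\beta^2\delta/(2-\delta)$.
- The middle gap contributes $\frac43(\beta-\alpha/2)^2$.
- The gap leaving $I_j^+$, if present, contributes $\beta^2\delta^2/(1-\delta^2)$.

All other terms vanish. The total tends to
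$$
\alpha^2+\tfrac43(\beta-\alpha/2)^2=(\alpha,\beta)\,C^{-1}(\alpha,\beta)^\top .
$$

Both sides of (EC.3) thus have the same limit, and $U^\top Q_XU\to(C^{-1})^{\otimes d}$. Taking the entry $(\sigma,-\sigma)$ gives
$$
\sum_{x\in X\cap D_\sigma}\ \sum_{y\in X\cap D_{-\sigma}}(Q_X)_{xy}\longrightarrow(-2/3)^d\ne0 .
$$
For small $\delta$, some term is nonzero. ∎

**Proof of Theorem 3.** Let $X^+\supseteq X$, and consider a dyadic box counted by $\omega(X)$. Its children all meet $X^+$. Lemma EC.4 supplies $2^d$ ordered pairs counted by $s(X^+)$, one for each ordered pair of opposite children.

Such a pair $(x,y)$ determines the dyadic box, because its $j$th side is the smallest dyadic interval containing $x_j$ and $y_j$. Different boxes therefore supply different pairs, and $s(X^+)\ge2^d\omega(X)$. Minimizing over $X^+$ proves the first claim.

If $\operatorname{disp}(X)\le2^{-\tau}$, then $X$ meets every dyadic box of volume at least $2^{-(\tau-1)}$. Every dyadic box of volume at least $2^{-(\tau-d-1)}$ is therefore counted by $\omega(X)$. There are $N_{\tau-d}$ of them. ∎

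**Proof of Corollary 1.** For the lower bound in the first claim, use Theorem 3 with $\tau=\lfloor\log_2\varepsilon^{-1}\rfloor$. For the upper bound, use (4) and Proposition 2 with $\tau=\lceil\log_2\varepsilon^{-1}\rceil$. The orders agree by (3).

For the second claim, choose $\tau$ with $2^{-\tau-1}<\operatorname{disp}(X_n)\le2^{-\tau}$. If $2^\tau\le\sqrt n$, the bound is immediate. Otherwise $\tau>\frac12\log_2n$, and Theorem 3 gives $2^\tau\tau^{d-1}=O(n)$. Hence $2^\tau=O(n/(\log n)^{d-1})$.

Finally, an $n$-point TSG with $N_\tau\le n<N_{\tau+1}$ has $s=O(n)$ and dispersion at most $2^{-\tau}\asymp n^{-1}(\log n)^{d-1}$. ∎

## EC.6. Completion of Arbitrary Designs

**Proof of Theorem 4.**

*Part 1.* For each $j<d$, arrange $G_j$ in a balanced binary search tree, which has at most $1+\log_2n$ levels. Define
$$
X^+=\{(u_1,\dots,u_{d-1},x_d):\ x\in X,\ \text{each }u_j\text{ is }x_j\text{ or an ancestor of }x_j\}.
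$$
This design contains $X$ and has at most $n(1+\log_2n)^{d-1}$ points. It is ancestor-closed, so it is a tree design by Section EC.3. Proposition 2 gives the bound on $S(X)$, and with it the upper bounds in parts 2 and 3.

*Part 2.* If $\operatorname{disp}(X_n)\le C/n$, apply Theorem 3 with $\tau=\lfloor\log_2(n/C)\rfloor$.

*Part 3.* For a Latin hypercube sample of size $n\ge2$ and a square-integrable $f$, the variance of the sample mean of $f$ is at most $\operatorname{Var}(f)/(n-1)$, where $\operatorname{Var}(f)$ is taken under the uniform distribution (Owen 1997). The same bound holds for independent uniform points.

In either case, the number of points in a box of volume $v$ has mean $nv$ and variance at most $2nv$. By Chebyshev's inequality, the box is empty with probability at most $2/(nv)$.

For large $n$, set $\ell=\lfloor\log_2n\rfloor-2d-2$. A child of a dyadic box of volume $2^{-\ell}$ has $nv\ge2^{d+2}$, so it is empty with probability at most $2^{-d-1}$. By the union bound, the parent is counted by $\omega(X_n)$ with probability at least $1/2$. There are $2^\ell\binom{\ell+d-1}{d-1}$ such parents. Theorem 3 now gives
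$$
\mathbb E\,S(X_n)\ge2^{d-1}\,2^\ell\binom{\ell+d-1}{d-1}=\Omega\big(n(\log n)^{d-1}\big).\qquad\blacksquare
$$
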